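# SHARP SENSITIVITY EXPONENTS FOR GENERIC PARAMETRIC SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Abstract.* Nondegeneracy and strict complementarity are generic for a single second-order cone program, but their failure can be unavoidable in a parametric family. We determine the worst sensitivity that is unavoidable with $p$ parameters under the weak second-order sufficient condition. Let $d$ be the largest integer with $d(d+3)/2\le p$. After almost every constant affine perturbation of a $C^2$ family, a one-point Hölder estimate for the primal solution, with exponent $2^d/(2^{d+1}-1)$, holds near every KKT pair that satisfies this condition, at every parameter value. No constraint qualification is needed, and the exponent is independent of the numbers of variables and cones. For $p\ge2$, an open set of families of strongly convex quadratic second-order cone programs attains it. If only the linear term and the right-hand side are perturbed, the sharp value is $d=\lfloor p/2\rfloor$. The main tool holds for every semialgebraic closed convex cone: the affine subspaces that need $d$ dimension-reducing steps of facial reduction form a set of codimension at least $d(d+1)/2$.

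*Keywords:* sensitivity; second-order cone programming; generic family; facial reduction; error bound

*MSC 2020:* 90C31, 90C22, 90C20, 14P10

## 1. INTRODUCTION

Let $\mathcal K\subset\mathbb R^m$ be a product of a zero cone, which represents equality constraints, and of second-order cones $\{(z_{(1)};\bar z)\mid z_{(1)}\ge\|\bar z\|\}$. Our upper estimates also allow positive semidefinite cones as factors. We consider nonlinear second-order cone programming (NSOCP) problems with a parameter $t\in\mathbb R^p$:

$$\min_{x\in\mathbb R^n}\ f(x,t)+\Delta b^\top x\quad\text{s.t.}\quad g(x,t)+\Delta A\,x+\Delta a\in\mathcal K.\tag{1.1}$$

The functions $f$ and $g$ are of class $C^2$. The perturbation $(\Delta b,\Delta A,\Delta a)$ does not depend on $t$ and puts the family in general position. A basic case is quadratic second-order cone programming (QSOCP),

$$\min_{x\in\mathbb R^n}\ b^\top x+\tfrac12x^\top Hx\quad\text{s.t.}\quad Ax+a\in\mathcal K,\tag{1.2}$$

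with data $\mathcal D=(b,H,A,a)$ depending on $t$.

Zhao, Fu and Chen [21] prove that a local solution of (1.2) is differentiable in $\mathcal D$, and apply this to an SQP-type method. Besides MFCQ and the weak second-order sufficient condition, they assume a unique multiplier and strict complementarity. The last two properties are generic for a single problem [8], [18]. In a family, however, a small perturbation may only move the parameter values at which they fail.

For polyhedral cones a one-point Lipschitz estimate survives at such values [13], [19]. For second-order and semidefinite cones it is known under additional conditions, such as the strict Robinson constraint qualification [6], [17]. The general theory gives only the exponent $1/2$ (see [4], Proposition 4.41, and [12]), and Example 4.54 of [4] has order $2/3$. Similarly, the error bounds of Sturm [20] and Lourenço [16] lose a square root at each step of facial reduction, and the number of steps can grow with the size of the problem.

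Generic families have been studied mainly in nonlinear programming. Jongen, Jonker and Twilt [15] classify the critical points of one-parameter families. Hamada, Hayano and Teramoto [14] treat constraint qualifications with up to four parameters. Bellon et al. [2] describe solution trajectories of linear semidefinite programs with one parameter. To our knowledge, the exponents that persist in conic families with a given number of parameters have not been determined. Put

$$\alpha_d=\frac{2^d}{2^{d+1}-1},\qquad \beta_d=\frac1{2^{d+1}-1},$$

and let $d$ be the largest integer with $d(d+3)/2\le p$. We prove that the following holds for almost every perturbation and *every* parameter value $t^*$. If a KKT pair $(x^*,\mu^*)$ at $t^*$ satisfies the weak second-order sufficient condition, then all nearby KKT pairs $(x,\mu)$ at nearby values $t$ satisfy

$$\|x-x^*\|\le C\|t-t^*\|^{\alpha_d},\qquad \operatorname{dist}(\mu,\Lambda)\le C\|t-t^*\|^{\beta_d},\tag{1.3}$$

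where $\Lambda$ is the multiplier set at $(x^*,t^*)$. The first values are as follows.

| $p$ | 1 | 2–4 | 5–8 | 9–13 |
|---|---|---|---|---|
| $\alpha_d$ | 1 | 2/3 | 4/7 | 8/15 |
| $\beta_d$ | 1 | 1/3 | 1/7 | 1/15 |

For each $p\ge2$, both exponents are attained by an open set of QSOCP families. The reason for the bound is a new codimension estimate for facial reduction. It implies that the singularity degree in a generic family of second-order cone or semidefinite systems is at most $\sqrt{2p}+1$, in any dimension.

Section 2 collects preliminaries, and Section 3 proves the codimension estimate. Section 4 contains the sensitivity result and its sharpness. An application to SQP follows in Section 5, and Section 6 gives final remarks. Two auxiliary proofs are in the appendix.

## 2. NOTATIONS AND PRELIMINARIES

The dual of a cone $Q$ is $Q^*$, and $\operatorname{ri}$ denotes the relative interior. The letters $C$ and $c$ denote positive constants that may change from line to line.

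We use the following facts from [7]. Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A semialgebraic map $\varphi$ does not increase dimension. If its fibres on $X$ have dimension at most $r$, then $\dim X\le\dim\varphi(X)+r$, with equality if all nonempty fibres have dimension $r$. The $k$-dimensional affine subspaces of an $N$-dimensional space form a semialgebraic manifold of dimension $(k+1)(N-k)$.

Part (1) below is a semialgebraic form of a theorem of Anderson and Klee [1].

**Proposition 2.1.** (1) *Let $Q$ be a semialgebraic convex cone, not necessarily closed, in an $N$-dimensional Euclidean space. The set*
$$Y=\{y\in Q^*\mid\dim(Q\cap y^\perp)=N_1\}$$
*has dimension at most $N-N_1$. Its unit vectors form a set of dimension at most $N-N_1-1$.*

(2) *Let $\mathcal B\subset\mathbb R^{n_1}\times\mathbb R^{n_2}$ be semialgebraic, and suppose that all fibres $\mathcal B_\omega\subset\mathbb R^{n_2}$ have codimension greater than $q$. If $\omega\colon\mathbb R^q\to\mathbb R^{n_1}$ and $\Phi\colon\mathbb R^q\times\mathbb R^{n_2}\to\mathbb R^{n_2}$ are locally Lipschitz, then $\{\Phi(\tau,z)\mid \tau\in\mathbb R^q,\ z\in\mathcal B_{\omega(\tau)}\}$ has measure zero.*

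*Proof.* (1) The map $(z,y)\mapsto z-y$ is injective on the orthogonal pairs in $Q\times Q^*$. Indeed, $z-y=z'-y'$ gives $\|z-z'\|^2=-z^\top y'-z'^\top y\le0$. These pairs therefore form a set of dimension at most $N$, so $\dim Y+N_1\le N$. The second claim follows because $Y$ is invariant under positive scaling.

(2) By $C^1$ cell decomposition [7], $\mathcal B$ is a finite union of sets $\{(\omega,\psi(\omega,\theta))\mid\omega\in S,\ \theta\in(0,1)^r\}$. Here $S$ is a $C^1$ submanifold, $\psi$ is $C^1$, and $q+r<n_2$. The set in question is thus a finite union of locally Lipschitz images of subsets of such spaces $\mathbb R^{q+r}$. □

We next recall facial reduction [5], [9], recording the dimensions that occur.

**Definition 2.1.** Let $Q$ be a closed convex cone, and let $\mathcal A\subset\operatorname{span}Q$ be an affine subspace that meets $Q$. A *chain* of length $\ell$ consists of faces $F_0=Q$ and $F_i=F_{i-1}\cap y_i^\perp$, $i=1,\dots,\ell$. With $E_i=\operatorname{span}F_i$ and $\mathcal A_i=\mathcal A\cap E_i$, we require

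$$0\ne y_i\in E_{i-1}\cap F_{i-1}^*,\qquad \mathcal A_{i-1}\subset y_i^\perp .$$

Its *type* is the list of numbers $N_i=\dim E_i$, $k_i=\dim\mathcal A_i$. Step $i$ is a *drop* if $k_i<k_{i-1}$. The chain is *complete* if $\mathcal A$ meets $\operatorname{ri}F_\ell$. The *degree* $\deg(\mathcal A,Q)$ is the least number of drops in a complete chain.

Every $F_i$ contains $\mathcal A\cap Q$. By proper separation an incomplete chain can be extended, and $N_i<N_{i-1}$, so complete chains exist. Both $E_i$ and the direction space of $\mathcal A_{i-1}$ lie in $E_{i-1}\cap y_i^\perp$. Their sum has dimension $N_i+k_{i-1}-k_i$, whence

$$j_i:=(N_{i-1}-N_i)-(k_{i-1}-k_i)\ge1.\tag{2.1}$$

A product of a Euclidean space, second-order cones and positive semidefinite cones is called *standard*. The cone $\mathcal K^*$ is standard, and so is every face of a standard cone within its span.

**Proposition 2.2.** *Let $Q$ be standard and $\deg(\mathcal A,Q)\le d$. On each bounded subset of $Q$,*

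$$\operatorname{dist}(z,\mathcal A\cap Q)\le C\operatorname{dist}(z,\mathcal A)^{2^{-d}}.\tag{2.2}$$

This is the error bound of [20], [16], except that only drops are counted. The proof is in the appendix.

*Remark 2.1.* The singularity degree is the least length of a complete chain. For standard cones it equals $\deg(\mathcal A,Q)$ or $\deg(\mathcal A,Q)+1$. Indeed, for these cones $E_i\cap F_i^*\subset Q^*$. Hence, if step $i<\ell$ is not a drop, steps $i$ and $i+1$ can be replaced by one step with the vector $y_i+y_{i+1}$.

## 3. CODIMENSION RESULT FOR FACIAL REDUCTION

Slater's condition is known to be generic among feasible systems [10]. The next theorem measures how exceptional each further step of facial reduction is.

**Theorem 3.1.** *Let $Q$ be a semialgebraic closed convex cone, and fix a type of length $\ell$.*

(1) *Among the $k_0$-dimensional affine subspaces of $\operatorname{span}Q$, those that meet $Q$ and have a chain of this type form a set of codimension at least*
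$$\sum_{i=1}^{\ell}(1+k_ij_i).\tag{3.1}$$

(2) *Among the translates of a fixed $k_0$-dimensional linear subspace $M$, they form a set of codimension at least $\ell$.*

*In particular, the affine subspaces of degree at least $d$ have codimension at least $d(d+1)/2$ in case (1), and at least $d$ in case (2).*

*Proof.* We use induction on $\ell$, for all cones simultaneously. The case $\ell=0$ is trivial. Put $\rho=N_0-k_0$. By (2.1),

$$N_1-k_1=\rho-j_1,\qquad N_0-N_1=k_0-k_1+j_1 .$$

*Part 1.* Let $\sigma$ be the sum (3.1) without its first term. Consider the semialgebraic set of triples $(y,\mathcal A_1,\mathcal A)$ with the following properties.

- The vector $y\in E_0\cap Q^*$ has norm one, and $F=Q\cap y^\perp$ has dimension $N_1$.
- The affine subspace $\mathcal A_1\subset\operatorname{span}F$ has dimension $k_1$, meets $F$, and has a chain for $F$ of the remaining type.
- The affine subspace $\mathcal A$ has dimension $k_0$, and $\mathcal A_1\subset\mathcal A\subset E_0\cap y^\perp$.

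Every subspace in statement (1) is the last component of such a triple. By Proposition 2.1(1), the vectors $y$ form a set of dimension at most $k_0-k_1+j_1-1$. For fixed $y$, the induction hypothesis bounds the dimension of the set of $\mathcal A_1$ by $(k_1+1)(\rho-j_1)-\sigma$. For fixed $(y,\mathcal A_1)$, the subspaces $\mathcal A$ form a Grassmannian of dimension $(k_0-k_1)(\rho-1)$. The sum of these three numbers is

$$(k_0+1)\rho-(1+k_1j_1)-\sigma .$$

The ambient dimension is $(k_0+1)\rho$, so (1) follows.

*Part 2.* The translates of $M$ form a space of dimension $\rho$. Let $\Pi$ be the orthogonal projection of $E_0$ onto $E_0\cap M^\perp$. The first vector $y$ of a chain lies in $M^\perp\cap(\Pi Q)^*$, and $\Pi Q\cap y^\perp=\Pi F_1$ has dimension $N_1-k_1=\rho-j_1$. Proposition 2.1(1), applied to $\Pi Q$, shows that such unit vectors $y$ form a set of dimension at most $j_1-1$.

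For fixed $y$, the subspace $\mathcal A_1$ is a translate of $M\cap E_1$ in $E_1$. By induction it ranges over a set of dimension at most $\rho-j_1-(\ell-1)$. It determines $\mathcal A=\mathcal A_1+M$. The total dimension is at most $\rho-\ell$, which proves (2).

*Part 3.* If the degree is at least $d$, a complete chain has at least $d$ drops, so $\ell\ge d$. After its last $d$ drops the numbers $k_i$ are at least $d-1,d-2,\dots,0$. By (2.1), the sum (3.1) is at least $d+(d-1)+\dots+1$. There are finitely many types, so the last assertion follows. □

For a linear map $V\colon\operatorname{span}Q\to\mathbb R^n$ and $b\in V(Q)$, write $\deg(V,b)=\deg(V^{-1}(b),Q)$.

**Corollary 3.1.** *Let $Q$ be as in Theorem 3.1, let $N=\dim Q$, and let $\mathcal B$ be the set of pairs $(V,b)$ with $b\in V(Q)$, $\operatorname{rank}V=\rho$ and $\deg(V,b)\ge d$. If $\mathcal B\ne\emptyset$, then $\rho\le N-d$ and*

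$$\operatorname{codim}\mathcal B\ge n-\rho+\frac{d(d+1)}2.$$

*For each fixed $V$, the set $\{b\mid(V,b)\in\mathcal B\}$ has dimension at most $\rho-d$.*

*Proof.* There can be $d$ drops only if $k_0=N-\rho\ge d$. The fibres of $(V,b)\mapsto V^{-1}(b)$ have dimension $n\rho$. By Theorem 3.1(1), the codimension of $\mathcal B$ is at least

$$n(N+1)-n\rho-(k_0+1)\rho+\frac{d(d+1)}2=(k_0+1)(n-\rho)+\frac{d(d+1)}2 .$$

The last claim is Theorem 3.1(2). □

**Theorem 3.2.** *Let $Q$ be a semialgebraic closed convex cone, and let $(V(t),b(t))$ be locally Lipschitz in $t\in\mathbb R^p$. For almost every $(\Delta V,\Delta b)$ and every $t$, the system*

$$z\in Q,\qquad (V(t)+\Delta V)z=b(t)+\Delta b\tag{3.2}$$

*is infeasible or has a degree $d$ with $d(d+1)/2\le p$. If $\Delta V=0$, the same holds for almost every $\Delta b$ with $d\le p$. When $Q$ is standard, the corresponding error bound (2.2) follows.*

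*Proof.* If $d(d+1)/2>p$, the pairs of degree at least $d$ have codimension greater than $p$. Apply Proposition 2.1(2), with constant $\omega$, to $\Phi(t,V,b)=(V-V(t),b-b(t))$. If $d>p$, then for each $V$ the right-hand sides of degree at least $d$ have codimension greater than $p$. Apply the same proposition with $\omega=V(t)$ and $\Phi(t,b)=b-b(t)$. □

*Remark 3.1.* For products of second-order cones, both exponents are sharp by Theorem 4.2(3). A single semidefinite cone behaves better. There, for almost every $(\Delta V,\Delta b)$, one has $d\le2p^{1/3}+O(1)$, and the order $p^{1/3}$ cannot be improved. The appendix proves both claims.

*Remark 3.2.* For linear programs over a standard cone, the objective level can be treated as one more parameter in (3.2). After almost every perturbation of all the data, each solvable member of the family then satisfies a growth condition of order $2^d$ on bounded feasible sets, with $d(d+1)/2\le p+1$. In particular, quadratic growth holds at every solvable member of a generic one-parameter family, even where strict complementarity fails.

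## 4. SENSITIVITY RESULT FOR NSOCP AND QSOCP

When $t^*$ and the perturbation are fixed, we write $f(x)$ and $g(x)$ for the whole objective and constraint functions of (1.1). The Lagrangian is $L(x,\mu)=f(x)-\mu^\top g(x)$. At a feasible point $x^*$ put $y^*=g(x^*)$ and

$$Q=\mathcal K^*\cap(y^*)^\perp,\qquad \Lambda=\{\mu\in Q\mid Dg(x^*)^\top\mu=\nabla f(x^*)\}.$$

The point $x^*$ is a KKT point if $\Lambda\ne\emptyset$. Its *degree* is the degree of this system for $\mu$, with $Dg(x^*)^\top$ restricted to $\operatorname{span}Q$.

The cone $\mathcal K$ is $C^2$-cone reducible (see [3] and [4], Section 3.4.4). This means that near $y^*$ it has the form $\{y\mid\Xi(y)\in\mathcal C\}$, where $\mathcal C$ is a closed convex cone, $\Xi$ is $C^2$, $\Xi(y^*)=0$, and $D\Xi(y^*)$ is onto. For $y\in\mathcal K$ near $y^*$,

$$\mathcal K^*\cap y^\perp=D\Xi(y)^\top\big(\mathcal C^*\cap\Xi(y)^\perp\big).\tag{4.1}$$

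Put $G=\Xi\circ g$ and $\widehat L(x,\nu)=f(x)-\nu^\top G(x)$. For $\mu^*\in\Lambda$, define $\nu^*$ by $\mu^*=D\Xi(y^*)^\top\nu^*$.

**Assumptions (A)**

(A1) The functions $f$ and $g$ are $C^2$ in $(x,t)$.

(A2) The weak second-order sufficient condition holds at $(x^*,\mu^*)$:
$$q^\top\nabla^2_{xx}\widehat L(x^*,\nu^*)q>0\quad\text{whenever } q\ne0,\ DG(x^*)q\in\mathcal C\cap(\nu^*)^\perp .$$

Condition (A2) is the usual condition with the sigma term [3], [4], as used in [21]. By MFCQ we mean Robinson's condition $Q\cap\ker Dg(x^*)^\top=\{0\}$. We consider two kinds of general position.

(G1) The perturbation $(\Delta b,\Delta A,\Delta a)$ is free, and $d$ is the largest integer with $d(d+3)/2\le p$.

(G2) We fix $\Delta A=0$, the pair $(\Delta b,\Delta a)$ is free, and $d=\lfloor p/2\rfloor$.

Case (G2) preserves any sparsity or other structure of the constraint Jacobian.

**Theorem 4.1.** *Assume (A1). In each of the cases (G1) and (G2), for almost every perturbation, the following statements hold for every $t^*\in\mathbb R^p$ and every KKT point $x^*$ of (1.1) at $t^*$.*

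(1) *The degree of $x^*$ is at most $d$.*

(2) *If (A2) holds at $\mu^*\in\Lambda$, then (1.3) holds for all KKT pairs $(x,\mu)$ at $t$ with $(x,\mu,t)$ near $(x^*,\mu^*,t^*)$.*

(3) *If MFCQ holds and (A2) holds at every multiplier, then for $t$ near $t^*$ problem (1.1) has a local minimizer near $x^*$, which is a KKT point. Moreover, (1.3) holds for all KKT pairs with $(x,t)$ near $(x^*,t^*)$.*

In the next theorem, "close" means sufficiently close in the $C^1$ norm on the unit ball of $\mathbb R^p$. This includes all small constant perturbations.

**Theorem 4.2.** *Let $d\ge1$, and let $\mathcal K$ be the product of $d$ three-dimensional second-order cones.*

(1) *If $p\ge d(d+3)/2$, there is an affine family $\mathcal D(t)$ of problems (1.2) such that every close family of such problems has a parameter value $t^*$ with the following properties. Near $t^*$, the matrix $H$ is positive definite and MFCQ holds. At $t^*$, the multiplier $\mu^*$ is unique. Along a sequence $t\to t^*$, $t\ne t^*$, the solution $x(t)$ and each of its multipliers $\mu$ satisfy*
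$$\|x(t)-x(t^*)\|\ge c\|t-t^*\|^{\alpha_d},\qquad\|\mu-\mu^*\|\ge c\|t-t^*\|^{\beta_d}.$$

(2) *If $p\ge2d$, there is a family with constant $A$ such that the same holds for every close family with this $A$.*

(3) *If $p\ge d(d+1)/2$, there is a family of systems (3.2) with $Q=\mathcal K$ such that every close family contains a feasible system for which no exponent larger than $2^{-d}$ is valid in (2.2). If only right-hand sides are perturbed, $p\ge d$ suffices.*

We first convert a bound on the degree into a stability estimate. The contradiction argument is of a familiar kind, see for example [13].

**Lemma 4.1.** *Assume (A1) and (A2), and let $x^*$ have degree at most $d$. If $(x,\mu,r,s)$ is near $(x^*,\mu^*,0,0)$ and*

$$\nabla_xL(x,\mu)=r,\qquad y:=g(x)+s\in\mathcal K,\qquad\mu\in\mathcal K^*\cap y^\perp,\tag{4.2}$$

*then*
$$\|x-x^*\|\le C(\|r\|+\|s\|^{\alpha_d}),\qquad\operatorname{dist}(\mu,\Lambda)\le C(\|r\|+\|s\|^{\alpha_d})^{2^{-d}}.$$

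*Proof.* Put $e=\|x-x^*\|$, $\varepsilon=\|r\|+\|s\|$ and $\gamma=2^{-d}$. By (4.1), $\mu=D\Xi(y)^\top\nu$ with $\nu$ near $\nu^*$, and

$$\nabla_x\widehat L(x,\nu)=r',\qquad G(x)+s'\in\mathcal C,\qquad\nu\in\mathcal C^*,\qquad\nu^\top(G(x)+s')=0,$$

where $r'=O(\varepsilon)$ and $s'=O(\|s\|)$. Let $\hat\nu$ be the point nearest to $\nu$ in $\{\nu'\mid D\Xi(y^*)^\top\nu'\in\Lambda\}$, and let $\delta=\|\nu-\hat\nu\|$. The vector $D\Xi(y^*)^\top\nu$ lies in $Q$ and satisfies the equation defining $\Lambda$ up to $O(e+\varepsilon)$. Proposition 2.2 gives

$$\delta\le C(e+\varepsilon)^\gamma.\tag{4.3}$$

We claim that, in a neighbourhood and for some $C_1\ge1$,

$$e\le C_1\big(\varepsilon+\sqrt{\|s\|\delta}\big).\tag{4.4}$$

Otherwise there is a sequence tending to $(x^*,\mu^*,0,0)$ along which $e>0$, $\varepsilon=o(e)$, $\|s\|\delta=o(e^2)$ and $(x-x^*)/e\to q$. Dividing the feasibility and complementarity relations by $e$ shows that $DG(x^*)q\in\mathcal C\cap(\nu^*)^\perp$. Hence $\chi:=q^\top\nabla^2_{xx}\widehat L(x^*,\nu^*)q>0$ by (A2).

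Since $G(x^*)=0$ and $\nu,\hat\nu\to\nu^*$, Taylor expansions at $x^*$ and at $x$, respectively, give

$$\widehat L(x,\hat\nu)-f(x^*)=\tfrac12\chi e^2+o(e^2),\qquad f(x^*)-\widehat L(x,\nu)=\tfrac12\chi e^2+o(e^2).$$

Adding them, we obtain the contradiction

$$\chi e^2+o(e^2)=(\nu-\hat\nu)^\top G(x)=-\hat\nu^\top(G(x)+s')-(\nu-\hat\nu)^\top s'\le\delta\|s'\|=o(e^2).$$

This proves (4.4).

If $e\le2C_1\varepsilon$, the first estimate of the lemma holds. Otherwise (4.3) and (4.4) give $e^2\le C\|s\|e^\gamma$, and it holds because $1/(2-\gamma)=\alpha_d$. The second estimate follows from (4.3) and $\operatorname{dist}(\mu,\Lambda)\le C(\delta+e+\|s\|)$. □

*Proof of Theorem 4.1.* We treat statement (1) in two parts and then deduce the others.

*Part 1: case (G1).* Put $d'=d+1$. Let $\mathcal B$ be the semialgebraic set of triples $(y,A,b)$, $y\in\mathcal K$, for which the system $\mu\in\mathcal K^*\cap y^\perp$, $A^\top\mu=b$ is feasible and has degree at least $d'$. Split $\mathcal B$ according to $N=\dim(\mathcal K^*\cap y^\perp)$ and the rank $\rho$ of $A^\top$ on the span of this face.

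By Proposition 2.1(1), $y$ lies in a set of codimension at least $N$ in $\mathbb R^m$. For fixed $y$, restricting $A^\top$ to that span is a surjective linear operation, so Corollary 3.1 applies to $(A,b)$. As $N-\rho\ge d'$, each piece of $\mathcal B$ has codimension at least

$$N+(n-\rho)+\frac{d'(d'+1)}2\ge n+\frac{d'(d'+3)}2>n+p .$$

Suppose (1.1) has a KKT point $x$ of degree at least $d'$ at some $t$. In terms of the unperturbed functions, there is then $(y,A,b)\in\mathcal B$ with

$$\Delta b=b-\nabla_xf(x,t),\qquad\Delta A=A-D_xg(x,t),\qquad\Delta a=y-g(x,t)-\Delta A\,x .$$

These perturbations form a null set by Proposition 2.1(2) with $\tau=(x,t)$.

*Part 2: case (G2).* Define $\mathcal B$ in the same way and fix $A$. The vectors $y$ with a given $N$ form a set of dimension at most $m-N$. For each of them, Corollary 3.1 confines $b$ to a set of dimension at most $\rho-d'\le N-2d'$. The fibre of $\mathcal B$ over $A$ therefore has codimension at least $n+2d'>n+p$ in $\mathbb R^m\times\mathbb R^n$. Apply Proposition 2.1(2) with $\omega=D_xg(x,t)$. This completes the proof of (1).

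*Part 3.* A nearby KKT pair at $t$ satisfies (4.2) for the problem at $t^*$, with $r,s=O(\|t-t^*\|)$. Since $2^{-d}\alpha_d=\beta_d$, Lemma 4.1 gives (2).

Under MFCQ the set $\Lambda$ is compact. The multipliers of KKT points with $(x,t)\to(x^*,t^*)$ are bounded and accumulate only in $\Lambda$. Covering $\Lambda$ by finitely many neighbourhoods from (2) gives the estimate in (3).

Finally, $x^*$ is a strict local minimizer by (A2). By Robinson's stability theorem ([4], Theorem 2.87), its distance to the feasible set at $t$ tends to zero as $t\to t^*$. The minimizers over a small closed ball about $x^*$ therefore converge to $x^*$. For $t$ near $t^*$ they are local minimizers, and they are KKT points because MFCQ persists. □

*Proof of Theorem 4.2.* We unfold a second-order cone version of Sturm's example [20] and use it as a multiplier system. Surplus parameters can be held at zero, so we take the least $p$ in each statement.

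*Part 1: the family.* Write the blocks of $\mu$ as $(u_i+w_i;\,u_i-w_i;\,2v_i)$. Then

$$\mu\in\mathcal K\iff u_i\ge0,\ w_i\ge0,\ u_iw_i\ge v_i^2\quad(i=1,\dots,d).\tag{4.5}$$

Let $J$ be the shift matrix, with $(Jv)_1=0$ and $(Jv)_i=v_{i-1}$. The parameter is $t=(\sigma,\tau,T)$, where $\sigma,\tau\in\mathbb R^d$ and $T$ is a strictly upper triangular $d\times d$ matrix. It has $d(d+3)/2$ components. With $n=2d$ and $\mathbf 1=(1;\dots;1)$, define $\mathcal D(t)$ by

$$H=I,\qquad b=(\mathbf 1;\tau),\qquad A^\top\mu=(u;\ w-(J+T)v),\qquad a^\top\mu=\sigma^\top v .$$

By (4.5), $\mathcal K\cap\ker A^\top=\{0\}$. This property is open. Hence all problems with data near $\mathcal D(0)$ are strictly feasible and strongly convex.

*Part 2: persistence of the singularity.* For small $r\in\mathbb R^d$ introduce the coordinates

$$\tilde v_i=v_i-r_iu_i,\qquad\tilde w_i=w_i-2r_iv_i+r_i^2u_i .$$

This is a congruence of the symmetric $2\times2$ matrices with entries $u_i,v_i,w_i$. Thus (4.5) has the same form in $(u,\tilde v,\tilde w)$. For $(\mathcal D,x,r)$ near $(\mathcal D(0),0,0)$ there is a unique representation

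$$A^\top\mu-Hx-b=S\begin{pmatrix}u-u^\circ-P\tilde v\\ \tilde w-w^\circ-R\tilde v\end{pmatrix}\quad\text{for all }\mu.\tag{4.6}$$

The quantities $S,u^\circ,w^\circ,P,R$ are smooth in $(\mathcal D,x,r)$ and equal $I,\mathbf 1,0,0,J$ at the base point. Put

$$\Psi(\mathcal D,x,r)=\big(Ax+a,\ w^\circ,\ (R_{ij})_{j\ge i}\big).$$

The system $\Psi(\mathcal D(t),x,r)=0$ has $4d+d(d+1)/2$ equations and equally many unknowns $(t,x,r)$, and the origin solves it. Write $x=(x';x'')$. To first order at the origin,

$$(Ax+a)^\top\mu=x'^\top u+x''^\top(w-Jv)+\sigma^\top v,$$
$$w^\circ=\tau+x''+Jr,\qquad R=J+T-2\operatorname{diag}(r).$$

In the linearized system, the first group of equations gives $x=0$ and $\sigma=0$. The third gives $T=0$ and $r=0$, and the second then gives $\tau=0$. The Jacobian is therefore nonsingular.

Let $\widetilde{\mathcal D}$ be a close family. Let $\mathcal E$ be the data increment that changes only $a$, by the vector $\bar a$ with $\bar a^\top\mu=-v_d$. A nonsingular zero persists under small $C^1$ perturbations. By the implicit function theorem, the system

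$$\Psi(\widetilde{\mathcal D}(t)-\varepsilon\mathcal E,x,r)=0$$

has a solution $(t_\varepsilon,x_\varepsilon,r_\varepsilon)$ near the origin that is $C^1$ in $\varepsilon$ near $0$. Put $t^*=t_0$ and $\mathcal D_\varepsilon=\widetilde{\mathcal D}(t_\varepsilon)-\varepsilon\mathcal E$.

From now on, the data and the quantities in (4.6) refer to $(\mathcal D_\varepsilon,x_\varepsilon,r_\varepsilon)$, and constants are independent of $\varepsilon$. Let $\mu_\varepsilon$ have coordinates $(u,\tilde v,\tilde w)=(u^\circ,0,0)$. Since $Ax_\varepsilon+a=0$ and $w^\circ=0$, the pair $(x_\varepsilon,\mu_\varepsilon)$ is a KKT pair for $\mathcal D_\varepsilon$. The matrix $R$ is strictly lower triangular and close to $J$.

*Part 3: the exact order of the error bound.* Put $\varrho(\mu)=\|A^\top(\mu-\mu_\varepsilon)\|$. For $\mu\in\mathcal K$ with $\|\mu-\mu_\varepsilon\|\le1$, relations (4.5) and (4.6) give

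$$\tilde v_i^2\le u_i\tilde w_i\le C\big(\varrho(\mu)+|\tilde v_1|+\dots+|\tilde v_{i-1}|\big).$$

By induction $|\tilde v_i|\le C\varrho(\mu)^{2^{-i}}$. Also $u-u^\circ$ and $\tilde w$ are $O(\varrho(\mu)+\|\tilde v\|)$. Scaling more distant points towards $\mu_\varepsilon$, we obtain

$$\min\{1,\|\mu-\mu_\varepsilon\|\}\le C\varrho(\mu)^{2^{-d}}\qquad(\mu\in\mathcal K).\tag{4.7}$$

In particular, $\mu^*=\mu_0$ is the only multiplier at $t^*$.

For small $\delta>0$, define $\mu(\delta)$ by

$$\tilde v_d=\delta,\qquad\tilde v_{i-1}=4\tilde v_i^2\ \ (2\le i\le d),\qquad u=u^\circ+P\tilde v,\qquad\tilde w=R\tilde v+(4\tilde v_1^2;0;\dots;0).$$

Then $u_i\ge1/2$ and $\tilde w_1=4\tilde v_1^2$. For $i\ge2$ we have $\tilde w_i=R_{i,i-1}\tilde v_{i-1}+O(\tilde v_{i-1}^2)\ge2\tilde v_i^2$. Hence

$$\mu(\delta)\in\mathcal K,\qquad\varrho(\mu(\delta))\le C\delta^{2^d},\qquad\bar a^\top(\mu(\delta)-\mu_\varepsilon)=-\delta-r_d(P\tilde v)_d\le-\delta/2.\tag{4.8}$$

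*Part 4: the displacement of the solution.* Let $\varepsilon>0$, and let $(\hat x,\hat\mu)$ be a KKT pair for $\widetilde{\mathcal D}(t_\varepsilon)=\mathcal D_\varepsilon+\varepsilon\mathcal E$. Then

$$H(\hat x-x_\varepsilon)=A^\top(\hat\mu-\mu_\varepsilon).\tag{4.9}$$

Consider the convex function

$$\theta(\mu)=\tfrac12(\mu-\mu_\varepsilon)^\top AH^{-1}A^\top(\mu-\mu_\varepsilon)+\varepsilon\bar a^\top(\mu-\mu_\varepsilon).$$

Its gradient at $\hat\mu$ is $A\hat x+a+\varepsilon\bar a$, which lies in $\mathcal K$ and is orthogonal to $\hat\mu$. So $\hat\mu$ minimizes $\theta$ over $\mathcal K$. By (4.8),

$$-\varepsilon\|\bar a\|\,\|\hat\mu-\mu_\varepsilon\|\le\theta(\hat\mu)\le C\delta^{2^{d+1}}-\varepsilon\delta/2 .$$

Taking for $\delta$ a small fixed multiple of $\varepsilon^{\beta_d}$ gives $\|\hat\mu-\mu_\varepsilon\|\ge c\varepsilon^{\beta_d}$. Then (4.7) and (4.9) give $\|\hat x-x_\varepsilon\|\ge c\varepsilon^{\alpha_d}$.

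The differences $t_\varepsilon-t^*$, $x_\varepsilon-x(t^*)$ and $\mu_\varepsilon-\mu^*$ are $O(\varepsilon)$, while $\beta_d<\alpha_d<1$. Therefore, for small $\varepsilon$,

$$\|\hat x-x(t^*)\|\ge c\varepsilon^{\alpha_d},\qquad\|\hat\mu-\mu^*\|\ge c\varepsilon^{\beta_d},\qquad 0<\|t_\varepsilon-t^*\|\le C\varepsilon .$$

Here $t_\varepsilon\ne t^*$ because the two solutions differ. This proves (1).

*Part 5: the other statements.* For (2), fix $T=0$, $r=0$ and the matrix $A$. Then $R=J$ identically. The remaining equations $Ax+a=0$, $w^\circ=0$ have a nonsingular Jacobian in $(\sigma,\tau,x)$, and Parts 3 and 4 apply unchanged.

For (3), use the systems $\mu\in\mathcal K$, $A^\top\mu=b$ with parameters $(\tau,T)$. Set $x=0$ and $\varepsilon=0$, and omit the equation $Ax+a=0$. The remaining equations have a nonsingular Jacobian in $(\tau,T,r)$. By (4.7), the resulting system has a single solution, and (4.8) excludes every exponent larger than $2^{-d}$. If only right-hand sides are perturbed, fix $T=0$ and $r=0$ as well, which leaves the $d$ parameters $\tau$. □

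## 5. LOCAL CONVERGENCE OF AN SQP-TYPE METHOD

Fix a member of the family (1.1). The full-step SQP-type method sets $x_{k+1}=x_k+\Delta x_k$, where $(\Delta x_k,\mu_{k+1})$ is a KKT pair of

$$\min_{\Delta x}\ \nabla f(x_k)^\top\Delta x+\tfrac12\Delta x^\top B_k\Delta x\quad\text{s.t.}\quad g(x_k)+Dg(x_k)\Delta x\in\mathcal K$$

and $B_k$ is symmetric. As in [21], put $W_k=\nabla_{xx}^2L(x_k,\mu_{k+1})$. Following [11], we regard each iterate as a solution of a perturbed KKT system.

**Corollary 5.1.** *Assume (A1), let the second derivatives be locally Lipschitz, and let the perturbation and $d$ be as in Theorem 4.1. At any parameter value, suppose that $(x_k,\mu_k)$ converges to a KKT pair $(x^*,\mu^*)$ satisfying (A2). Then for large $k$,*

$$\|x_{k+1}-x^*\|\le C\big(\|(W_k-B_k)\Delta x_k\|+\|\Delta x_k\|^{1+\beta_d}\big).$$

*Hence $\{x_k\}$ converges Q-superlinearly if $(W_k-B_k)\Delta x_k=o(\|\Delta x_k\|)$. If this term is $O(\|\Delta x_k\|^{1+\beta_d})$, the Q-order is at least $1+\beta_d$, a number that depends only on $p$ in each of the cases (G1) and (G2).*

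*Proof.* The pair $(x_{k+1},\mu_{k+1})$ satisfies (4.2) with $r=(W_k-B_k)\Delta x_k+O(\|\Delta x_k\|^2)$ and $s=O(\|\Delta x_k\|^2)$. Both tend to zero, since $r=\nabla_xL(x_{k+1},\mu_{k+1})$. Apply Lemma 4.1 and note that $2\alpha_d=1+\beta_d\le2$. The rates follow from $\|\Delta x_k\|\le\|x_{k+1}-x^*\|+\|x_k-x^*\|$. □

## 6. FINAL REMARKS

Under the weak second-order sufficient condition, the loss of stability that survives perturbation is controlled by the number of parameters. With one parameter the one-point Lipschitz estimate generically never fails. The exponent $2^d/(2^{d+1}-1)$ first becomes unavoidable with $d(d+3)/2$ parameters, or with $2d$ parameters if the constraint Jacobian may not be perturbed.

The estimates compare nearby problems with one reference problem, and their constants depend on that problem. Sharpness refers to the worst case over all dimensions and products of cones. A particular cone can admit better exponents, as Remark 3.1 shows. We have not determined the exact generic exponents for a single semidefinite cone.

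## 7. APPENDIX: THE PROOFS OF PROPOSITION 2.2 AND REMARK 3.1

*Proof of Proposition 2.2.* We use two properties of a standard cone $Q$. First, the orthogonal projection onto the span of a face maps $Q$ into that face. This is immediate in each block. Second, for fixed $y\in Q^*$,

$$\operatorname{dist}\big(z,\operatorname{span}(Q\cap y^\perp)\big)^2\le C\|z\|\,y^\top z\qquad(z\in Q).\tag{7.1}$$

It suffices to check (7.1) blockwise, and it is clear if the block of $y$ is zero or interior. For $y=(1;-\omega)$ with $\|\omega\|=1$, write $\bar z=\zeta\omega+z^\perp$ with $z^\perp\perp\omega$. Then $y^\top z=z_{(1)}-\zeta$, and the squared distance is $\|z^\perp\|^2+(z_{(1)}-\zeta)^2/2\le3z_{(1)}\,y^\top z$. For a semidefinite block $y=\operatorname{diag}(Y,0)$ with $Y\succ0$, use $\operatorname{tr}Z_{11}\le C\langle y,Z\rangle$ and $\|Z_{12}\|^2\le\operatorname{tr}Z_{11}\operatorname{tr}Z_{22}$.

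Take a complete chain with at most $d$ drops. Let $z$ lie in a bounded subset of $Q$. We may assume $\varepsilon=\operatorname{dist}(z,\mathcal A)\le1$. Put $\gamma_i=2^{-d_i}$, where $d_i$ is the number of drops among the first $i$ steps. We construct $z_i\in\mathcal A_i$ with $\|z-z_i\|\le C\varepsilon^{\gamma_i}$, starting with the projection $z_0$ of $z$ onto $\mathcal A$.

If step $i$ is not a drop, take $z_i=z_{i-1}$. Otherwise let $z'\in F_{i-1}$ be the projection of $z$ onto $E_{i-1}$. Then $\|z'-z_{i-1}\|\le C\varepsilon^{\gamma_{i-1}}$, and so $y_i^\top z'\le C\varepsilon^{\gamma_{i-1}}$. Applying (7.1) to $F_{i-1}$ gives $\operatorname{dist}(z_{i-1},E_i)\le C\varepsilon^{\gamma_i}$. The affine subspaces $\mathcal A_{i-1}$ and $E_i$ intersect in $\mathcal A_i\neq\emptyset$, so $\operatorname{dist}(z_{i-1},\mathcal A_i)\le C\varepsilon^{\gamma_i}$. This yields $z_i$.

At the end, the first property gives $\eta:=\operatorname{dist}(z_\ell,F_\ell)\le C\varepsilon^{\gamma_\ell}$. Fix $z^\circ\in\mathcal A\cap\operatorname{ri}F_\ell$ and $\kappa>0$ such that the closed ball of radius $\kappa$ about $z^\circ$ in $E_\ell$ lies in $F_\ell$. The point $(\kappa z_\ell+\eta z^\circ)/(\kappa+\eta)$ belongs to $\mathcal A\cap Q$ and is within $C\eta$ of $z_\ell$. □

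*Proof of Remark 3.1.* Let $Q$ be one semidefinite cone. Number the last $d$ drops of a chain by $s=1,\dots,d$. At drop $s$, let $\delta_s\ge1$ be the decrease of $k_i$, and let $j_s$ be the number (2.1). Every step lowers the rank of the face, so the rank before drop $s$ is at least $d-s+1$. The dimension of the face decreases by at least this rank, whence $j_s+\delta_s\ge d-s+1$. The sum (3.1) is therefore at least

$$\sum_{s<l}j_s\delta_l\ge\sum_{s<l}(j_s+\delta_l-1)\ge\sum_{s=1}^d\min\{d-s,s-1\}(d-s+1)-\binom d2=\frac{d^3}8-O(d^2).$$

Using this in place of $d(d+1)/2$ in the proofs of Corollary 3.1 and Theorem 3.2 gives $d\le2p^{1/3}+O(1)$.

Conversely, consider the symmetric matrices $(X_{il})_{0\le i,l\le d}$ with

$$X_{00}=1,\qquad X_{11}=0,\qquad X_{ii}=X_{0,i-1}\ \ (i\ge2),\qquad X_{il}=0\ \ (1\le i<l).$$

They form a $d$-dimensional affine subspace $\mathcal A$, whose only semidefinite element is $\operatorname{diag}(1,0,\dots,0)$. Now omit the equation $X_{11}=0$ and set $X_{0d}=\delta$ and $X_{ii}=dX_{0i}^2$ for all $i\ge1$. This gives a semidefinite matrix within $O(\delta^{2^d})$ of $\mathcal A$. Hence no exponent above $2^{-d}$ is valid for $\mathcal A$.

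A chart about $\mathcal A$ of the manifold of $d$-dimensional affine subspaces has $O(d^3)$ parameters. By the inverse function theorem, every family close to this chart still contains $\mathcal A$. □
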